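# A Short Proof of Strong Consistency for Linear-Chain Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Sinn and Poupart (2011) that Maximum Likelihood Estimates (MLEs) in Linear-Chain Conditional Random Fields (L-CRFs) are strongly consistent. The proof uses one symmetry: two independent label sequences can be swapped on a maximal interval of disagreement without changing their joint probability. This symmetry constructs the infinite model. It also shows that the Hessians of the likelihood at any two weights in a bounded set are comparable, for all observations and sample sizes. Consistency then follows from Taylor's formula. The joint ergodicity of observations and labels is not needed. As a by-product, we determine when the limiting Hessian is non-singular.

## 1 INTRODUCTION

A Linear-Chain Conditional Random Field (L-CRF) models a sequence of labels, given a sequence of observations, by an exponential family with interactions between neighbouring labels (Lafferty et al., 2001). Sinn and Poupart (2011) asked whether the weights of such a model can be recovered from one long sequence. Their main result, Theorem 4 of their paper, assumes bounded features, ergodic observations, a compact parameter space and a negative definite limiting Hessian. It concludes that the limiting likelihood is strictly concave and that the MLEs are strongly consistent.

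Their proof has three demanding parts. The infinite model is built from the weak ergodicity of products of positive matrices. The joint process of observations and labels is shown to be ergodic, by embedding it in a Markov chain on a space of sequences of sequences and proving uniqueness of an invariant measure. Finally, the limits of the likelihood, its gradient and its Hessian are obtained by separate arguments. Sinn and Chen (2012) extended the framework to unbounded features, which we do not consider. We know of no earlier simplification of the proof.

In this paper we prove the full theorem, including the existence of the infinite model and of the limiting likelihood, from a symmetry of finite sums. Beyond elementary calculus and probability, we use only Kolmogorov's extension theorem and Birkhoff's ergodic theorem, the latter for the observations alone. The condition on the Hessian is needed at just one parameter value.

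The ingredients have a history in other settings. Swapping two independent samples where they disagree is due to van den Berg (1993), and Lemma 3 is his argument in one dimension. Aizenman et al. (2020) use the swap to cancel terms in a covariance, as we do in Theorem 1. Upper bounds like the one in that theorem are known from martingale and coupling arguments (Chazottes and Redig, 2009). The closest result to it is the two-sided variance estimate of Dolgopyat and Sarig (2021, Theorem 2.1) for inhomogeneous Markov chains, which they also apply to exponential changes of measure. They prove the two sides separately, whereas we read both from one identity. For lattice models without observations, see also Dobrushin and Nakhapetian (1974) on strong convexity and Comets (1992) on consistency. None of these results is assumed below.

Sec. 2 fixes the notation. Sec. 3 introduces the swap and constructs the infinite model. Sec. 4 proves the variance bounds, from which Sec. 5 deduces consistency. Sec. 6 gives our conclusions.

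## 2 PRELIMINARIES

The observations $X=(X_t)_{t\in\mathbb Z}$ take values in a metric space $\mathcal X$, and the labels $Y=(Y_t)_{t\in\mathbb Z}$ in $\mathcal Y=\{1,\dots,\ell\}$. We write $\tau$ for the shift, $(\tau x)_t=x_{t+1}$, and $\|\cdot\|$ for the Euclidean norm. Let $f:\mathcal X\times\mathcal Y^2\to\mathbb R^d$ be a measurable vector of feature functions. Given an observation sequence $x$, put

$$
f_t(y)=f(x_t,y_{t-1},y_t),\qquad S_n(y)=\sum_{t=1}^n f_t(y).
$$

A *window* is an integer interval $I=[a,b]$ with $a<b$. Its elements are *sites*, and the pairs $\{t-1,t\}\subseteq I$ are *edges*. The L-CRF on $I$ with weights $\lambda\in\mathbb R^d$ is

$$
P^I_\lambda(y\mid x)=\frac1{Z^I_\lambda(x)}\exp\Big(\sum_{t=a+1}^b\lambda^Tf_t(y)\Big),\qquad y\in\mathcal Y^I, \tag{1}
$$

where $Z^I_\lambda(x)$ is the normalizing constant. We denote its mean and variance by $E^I_\lambda$ and $\operatorname{Var}^I_\lambda$, leaving $x$ implicit.

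State features are the components of $f$ that ignore $y_{t-1}$. This is the parameterization in which Sinn and Poupart state their theorem. Their initial definition has one more positive factor, depending on the leftmost label. We check in Sec. 3.2 that it gives the same infinite model.

## 3 L-CRFs FOR INFINITE SEQUENCES

From now on we assume:

**(A1)** The weights are finite, and $\|f\|\le B$ for some constant $B>0$.

Let $K\subset\mathbb R^d$ be the closed ball about the origin with an arbitrary radius $R>0$, and set

$$
\epsilon=e^{-4BR}/\ell,\qquad \rho=1-\epsilon .
$$

In this section and the next, we fix $x$ and $\lambda\in K$. All constants are independent of both.

**Lemma 1.** *Prescribe a label at each of $k$ sites of $I$. Under $P^I_\lambda$, all the prescriptions are met with probability at least $\epsilon^k$, and none is met with probability at most $\rho^k$.*

*Proof.* A label enters at most two terms of the sum in (1), each of absolute value at most $BR$. Given all other labels, it therefore takes each value with probability at least $\epsilon$. Condition on the $k$ sites one after another. □

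### 3.1 The Swap

Draw $Y$ from $P^I_\lambda$ and, independently, $Y'$ from $P^{I'}_\lambda$. A *run* is a maximal interval of sites $t\in I\cap I'$ with $Y_t\ne Y'_t$. To *swap* a run is to exchange $Y_t$ and $Y'_t$ at each of its sites. This leaves the collection of runs unchanged, and doing it twice restores the original pair.

**Lemma 2.** *Swapping a run $J$ preserves the probability of the pair of label sequences, provided that $I=I'$ or that $J$ contains no endpoint of $I\cap I'$.*

*Proof.* An edge $\{t-1,t\}$ that meets $J$ belongs to both windows. Each of its two sites is either swapped or a site of agreement, so $f_t(Y)$ and $f_t(Y')$ trade places. The other edges are unaffected. Hence the product of the two expressions (1) is unchanged. □

### 3.2 Definition

**Lemma 3.** *Let $g$ be a vector-valued function of $(y_s,\dots,y_t)$ with $\|g\|\le1$. If $I$ and $I'$ both contain $[s-r,t+r]$, where $r\ge0$, then*

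$$
\|E^I_\lambda g-E^{I'}_\lambda g\|\le4\rho^r .
$$

*Proof.* Let $G$ be the event that $Y$ and $Y'$ agree somewhere in $[s-r,s-1]$ and somewhere in $[t+1,t+r]$. Lemma 1, applied to $Y$ with $Y'$ fixed, gives $P(G^c)\le2\rho^r$. On $G$, swap all runs that meet $[s,t]$. By Lemma 2 this is a probability-preserving bijection of $G$, and it reverses the sign of $g(Y)-g(Y')$. Thus only $G^c$ contributes to $E[g(Y)-g(Y')]$. □

By Lemma 3, the finite-dimensional marginals of $P^{[a,b]}_\lambda(\cdot\mid x)$ converge as $a\to-\infty$ and $b\to\infty$ in any manner. The limits are consistent and measurable in $x$. Kolmogorov's extension theorem gives a unique law $P_\lambda(\cdot\mid x)$ on $\mathcal Y^{\mathbb Z}$ with these marginals. Together with the law of $X$, which does not depend on $\lambda$, this defines the joint law $P_\lambda$ of $(X,Y)$.

The proof of Lemma 3 never swaps the leftmost label of $Y'$, and it applies Lemma 1 only to $Y$. It therefore remains valid if the law of $Y'$ has an extra positive factor at its left end. So $P_\lambda$ is the model of Sinn and Poupart.

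Put $m_\lambda(x)=E_\lambda[f_0\mid x]$. Shifting the windows does not affect their limit, so $E_\lambda[f_t\mid x]=m_\lambda(\tau^tx)$. Applying Lemma 3 to each $f_t/B$, with $I=[0,n]$ and $I'\uparrow\mathbb Z$, gives

$$
\Big\|E^{[0,n]}_\lambda S_n-\sum_{t=1}^n m_\lambda(\tau^tx)\Big\|
\le 4B\sum_{t=1}^n\rho^{\min(t-1,\,n-t)}\le\frac{8B}{\epsilon}. \tag{2}
$$

## 4 VARIANCE BOUNDS

Consider a real function $F(y)=\sum_t h_t(y_{t-1},y_t)$, where the sum is over the edges of a window $I$. Let $\delta_t$ be the largest absolute change in $F$ that can be caused by changing $y_t$ alone. These numbers do not involve $\lambda$, yet they determine the variance of $F$ up to constant factors.

**Theorem 1.** *With $c=\epsilon^6/2$ and $C=\frac12\sum_{k\ge1}k^2\rho^k$,*

$$
c\sum_{t\in I}\delta_t^2\;\le\;\operatorname{Var}^I_\lambda F\;\le\;C\sum_{t\in I}\delta_t^2 .
$$

*Proof.* Draw $Y$ and $Y'$ independently from $P^I_\lambda$. For an interval $J\subseteq I$, put $\Delta_J=0$ if $J$ is not a run. If it is a run, let $\Delta_J$ be the sum of $h_t(Y_{t-1},Y_t)-h_t(Y'_{t-1},Y'_t)$ over the edges that meet $J$. No edge meets two runs, and the sequences agree on edges that meet none. Hence

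$$
F(Y)-F(Y')=\sum_J\Delta_J .
$$

Consider the map that swaps $J$ when $J$ is a run and does nothing otherwise. It preserves probabilities by Lemma 2, reverses the sign of $\Delta_J$, and fixes $\Delta_{J'}$ for every $J'\ne J$. Therefore $E[\Delta_J\Delta_{J'}]=0$, and

$$
2\operatorname{Var}^I_\lambda F=E\big[(F(Y)-F(Y'))^2\big]=\sum_J E[\Delta_J^2]. \tag{3}
$$

For the lower bound, keep only the intervals $J=\{t\}$. If $\delta_t>0$, choose $y$ and $y'$ that differ only at $t$ and attain $\delta_t$. By Lemma 1, with probability at least $\epsilon^6$ the pair $(Y,Y')$ matches $(y,y')$ on $[t-1,t+1]\cap I$. In that case $\{t\}$ is a run and $|\Delta_{\{t\}}|=\delta_t$. So $E[\Delta_{\{t\}}^2]\ge\epsilon^6\delta_t^2$.

For the upper bound, let $J$ have $k$ sites. By Lemma 1, it is a run with probability at most $\rho^k$. If it is, changing the labels of $Y$ on $J$ into those of $Y'$ one at a time shows that $|\Delta_J|\le\sum_{t\in J}\delta_t$. By the Cauchy–Schwarz inequality,

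$$
E[\Delta_J^2]\le k\rho^k\sum_{t\in J}\delta_t^2 .
$$

Now sum over $J$, noting that each site lies in at most $k$ intervals with $k$ sites. □

In particular, take $F=v^TS_n$ with $\|v\|=1$, $n\ge1$ and $I\supseteq[0,n]$. Then $\delta_t\le4B$ on $[0,n]$ and $\delta_t=0$ elsewhere, so

$$
\operatorname{Var}^I_\lambda(v^TS_n)\le32B^2C\,n . \tag{4}
$$

Letting $I\uparrow\mathbb Z$ gives the same bound under $P_\lambda(\cdot\mid x)$.

## 5 CONSISTENCY OF MAXIMUM LIKELIHOOD ESTIMATES

Now let $(X,Y)$ have the law $P_{\lambda_0}$, where $\lambda_0$ belongs to a parameter space $\Theta\subset\mathbb R^d$. "Almost surely" refers to this law, and all quantities depending on $x$ are evaluated at $X$. The two remaining assumptions are:

**(A2)** The sequence $X$ is stationary and ergodic.

**(A3)** The set $\Theta$ is compact.

Under (A2), Birkhoff's theorem states that $n^{-1}\sum_{t=1}^n g(\tau^tX)\to E[g(X)]$ almost surely for each bounded measurable $g$ (Cornfeld et al., 1982). By (A3), we may take the ball $K$ to contain $\Theta$.

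The average conditional log-likelihood is

$$
\mathcal L_n(\lambda)=\frac1n\Big(\lambda^TS_n(Y)-\log Z^{[0,n]}_\lambda(X)\Big),
$$

and the MLE $\hat\lambda_n$ is any maximizer of $\mathcal L_n$ on $\Theta$. Differentiation gives

$$
\nabla\mathcal L_n(\lambda)=\frac1n\big(S_n(Y)-E^{[0,n]}_\lambda S_n\big),\qquad
v^T\nabla^2\mathcal L_n(\lambda)\,v=-\frac1n\operatorname{Var}^{[0,n]}_\lambda(v^TS_n). \tag{5}
$$

### 5.1 Convergence of the Likelihood Function

**Lemma 4.** *Under* (A1) *and* (A2), *almost surely $\nabla\mathcal L_n(\lambda_0)\to0$ and $\mathcal L_n$ converges uniformly on $K$ to a non-random function $\mathcal L$.*

*Proof.* Let $W_n=S_n(Y)-\sum_{t=1}^n m_{\lambda_0}(\tau^tX)$. It has conditional mean zero given $X$, so (4) yields $E\|W_n\|^2=O(n)$. We use the classical passage through square indices. The series $\sum_k\|W_{k^2}/k^2\|^2$ has finite expectation, so $W_{k^2}/k^2\to0$ almost surely. For $k^2\le n<(k+1)^2$ we have $\|W_n-W_{k^2}\|\le4Bk$. Hence $W_n/n\to0$ almost surely.

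By (5), (2) and Birkhoff's theorem, for each $\lambda\in K$ we now have, almost surely,

$$
\nabla\mathcal L_n(\lambda)
=\frac{W_n}n+\frac1n\sum_{t=1}^n(m_{\lambda_0}-m_\lambda)(\tau^tX)+O(1/n)
\;\longrightarrow\;E\big[m_{\lambda_0}(X)-m_\lambda(X)\big].
$$

This limit is non-random and vanishes at $\lambda_0$. Almost surely the convergence holds at all points of a countable dense subset of $K$. By (4) and (5) the gradients have a common Lipschitz constant on $K$, so they converge uniformly there. Since $\mathcal L_n(0)=-\frac{n+1}n\log\ell$ also converges, integrating along segments from the origin completes the proof. □

### 5.2 Comparison of the Hessians

The next result contains Theorem 4 of Sinn and Poupart (2011). It does not require $\Theta$ to be convex or $\lambda_0$ to be an interior point.

**Theorem 2.** *Assume* (A1)–(A3). *Suppose that, for at least one $\lambda_1\in\Theta$, the Hessian $\nabla^2\mathcal L_n(\lambda_1)$ converges almost surely to a finite, strictly negative definite matrix. Then $\mathcal L$ is strictly concave on $K\supseteq\Theta$, and*

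$$
\lim_{n\to\infty}\hat\lambda_n=\lambda_0\quad\text{almost surely.}
$$

*Proof.* Fix an outcome for which the hypothesis and the conclusions of Lemma 4 hold. Apply Theorem 1 to $F=v^TS_n$, using the lower bound at $\lambda\in K$ and the upper bound at $\lambda_1$. By (5),

$$
-v^T\nabla^2\mathcal L_n(\lambda)\,v\;\ge\;\frac cn\sum_{t=0}^n\delta_t^2\;\ge\;-\frac cC\,v^T\nabla^2\mathcal L_n(\lambda_1)\,v .
$$

Hence there is an $\eta>0$ such that, for all large $n$,

$$
v^T\nabla^2\mathcal L_n(\lambda)\,v\le-\eta\|v\|^2\qquad\text{for all }\lambda\in K,\ v\in\mathbb R^d. \tag{6}
$$

Thus $\mathcal L_n(\lambda)+\frac\eta2\|\lambda\|^2$ is concave on $K$. So is its limit, and therefore $\mathcal L$ is strictly concave. Moreover, the definition of $\hat\lambda_n$, Taylor's formula and (6) give

$$
0\le\mathcal L_n(\hat\lambda_n)-\mathcal L_n(\lambda_0)
\le\|\nabla\mathcal L_n(\lambda_0)\|\,\|\hat\lambda_n-\lambda_0\|-\frac\eta2\|\hat\lambda_n-\lambda_0\|^2 .
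$$

It follows that $\|\hat\lambda_n-\lambda_0\|\le\frac2\eta\|\nabla\mathcal L_n(\lambda_0)\|$, which tends to zero by Lemma 4. □

This completes the proof of the main theorem. Sinn and Poupart left open when the limiting Hessian is non-singular, and Theorem 1 also answers this question. For a unit vector $v$ and $x,x'\in\mathcal X$, let

$$
D_v(x,x')=\max_{i,j,j',k\in\mathcal Y}\big|v^T\big[f(x,i,j)+f(x',j,k)-f(x,i,j')-f(x',j',k)\big]\big|,
$$

and put $q(v)=E[D_v(X_0,X_1)^2]$.

**Corollary 1.** *Assume* (A1)–(A3), *and let $\lambda\in\Theta$.*

*(i) If $q(v)>0$ for every unit vector $v$, then almost surely every limit point of $\nabla^2\mathcal L_n(\lambda)$ is negative definite, and the conclusions of Theorem 2 hold.*

*(ii) Otherwise, almost surely every limit point is singular.*

*Proof.* For $F=v^TS_n$ we have $\delta_t=D_v(X_t,X_{t+1})$ when $0<t<n$, while $\delta_0,\delta_n\le4B$. By Birkhoff's theorem, $n^{-1}\sum_t\delta_t^2\to q(v)$ almost surely. These averages have a common Lipschitz constant as functions of $v$ on the unit sphere. So $q$ is continuous, and the convergence is almost surely uniform in $v$. By Theorem 1, every limit point $H$ satisfies

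$$
c\,q(v)\le-v^THv\le C\,q(v),
$$

which proves both statements about $H$. In case (i) we have $\min_v q(v)>0$, so Theorem 1 also yields (6), and the rest of the proof of Theorem 2 applies. □

For example, take $\ell=2$ and the single feature $f(x,i,j)=j-i$. No non-zero multiple of $f$ is constant, so the necessary condition in Corollary 2 of Sinn and Poupart holds. But $D_v=0$, so that condition is not sufficient.

## 6 CONCLUSIONS

The consistency theorem for L-CRFs follows from two uses of the swap. Applied to different windows, it shows that distant boundaries have little effect, which gives the infinite model and the limit of the expected features. Applied to a single window, it gives the variance identity (3). The resulting bounds replace joint ergodicity by a second-moment argument, and they carry negative definiteness of the Hessian from one weight vector to a whole ball. They also reduce non-singularity to a condition on three consecutive labels.
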